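# RANKS WITHIN GROUPS OF FOUR DETERMINE THE CONDITIONAL DENSITY AND MODE UNDER COMPLETENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,Y)$ have continuous marginals. Rank nearest neighbor (RNN) estimators of the conditional density and mode of $Y$ use only the ranks of the $X$-values, but the whole sample must be ranked. We ask what can be recovered when $X$ is ranked only within independent groups of a fixed size. Under bounded completeness, groups of four determine the conditional law, on the quantile scale of $X$, among all laws. Groups of three determine it among complete laws. Both numbers are sharp. For $C^1$ regression curves with finitely many critical points, distinct critical values and independent errors, the sharp number is five, however often the curve oscillates. For some $C^\infty$ curves no group size suffices. Whenever the law is determined and the conditional density is uniformly continuous with unique modes, we obtain strongly consistent estimators of density and mode, uniformly on interior intervals. Smoothness and polynomial ill-posedness give polynomial a.s. rates, which are not claimed to be optimal.

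*Key words and phrases:* Conditional density, conditional mode, concomitants of order statistics, identifiability, iterated integrals, uniform strong convergence.

## 1. Introduction

Let $(X,Y)$ be a random vector with continuous marginal distribution functions (d.f.'s) $F$ and $G$, and put $U=F(X)$. Write $H(t,y)=P(U\le t,Y\le y)$, and let $\mathcal H$ be the class of all d.f.'s arising in this way. When they exist, let $g_u$ be the conditional density of $Y$ given $U=u$ and let

$$M(u)=\arg\max_y g_u(y). \tag{1.1}$$

At $u=F(x)$ these are the conditional density and mode given $X=x$.

Smoothing in the ranks of $X$ goes back to Yang (1981) and Stute (1984). Mehra *et al.* (2000) used it to estimate the conditional density and mode. They noted that their RNN estimators, unlike those of Samanta and Thavaneswaran (1990), can be computed when the $X$-values are known only through ranks. This advantage presupposes that all observations are ranked against one another. Yet a covariate which can be compared but not measured can often be compared only among a few units at a time, as in ranked set sampling (Stokes (1977)). How many units have to be ranked together?

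Suppose that i.i.d. units come in groups of size $m$, and that we see the responses and the ranks of the $X$-values within each group. Equivalently, each group yields the concomitants $(Y_{[1]},\dots,Y_{[m]})$, that is, the responses listed in increasing order of $X$. Let $Q_m^H$ be their joint d.f. and define

$$m(H)=\min\{m:\ \tilde H\in\mathcal H\text{ and }Q_m^{\tilde H}=Q_m^H\text{ imply }\tilde H=H\}, \tag{1.2}$$

with $\min\emptyset=\infty$. The competitor $\tilde H$ need not be smooth, have a density, or belong to any model.

One might expect $m(H)=\infty$ outside special parametric cases. The density of $Y_{[i]}$ is a mixture of the $g_u$ with Beta$(i,m-i+1)$ weights, so averaging RNN estimators over groups leaves a bias that does not shrink. We show that the dependence between the concomitants can supply all the missing information.

If the laws of $U$ given $Y$ are boundedly complete, then $m(H)\le4$, with equality under a local bound on likelihood ratios. Regression with a non-monotone curve is not complete. There we prove $m(H)\le5$ for independent errors and every $C^1$ curve with finitely many critical points and distinct critical values. A parabola with logistic errors attains five.

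The closest earlier results come from other subjects. The laws $Q_m^H$ are, up to constants, the iterated integrals, or signature, of the path $t\mapsto H(t,\cdot)$. The whole signature determines a finite-dimensional path of bounded variation up to tree-like equivalence (Hambly and Lyons (2010)). Pfeffer *et al.* (2019) recover paths from the third level, within families spanned by a known finite dictionary.

The results of Hàn *et al.* (2021) on limits of words correspond to binary responses. They show that triples determine a constant regression function, and that each piecewise polynomial is determined by some finite group size, depending on the function. When both coordinates are ranked, quadruples characterize independence (Yanagimoto (1970), Král' and Pikhurko (2013)). In contrast, our bounds give one group size for an entire nonparametric class, and they hold against arbitrary competitors. Our use of completeness with triples is related in spirit to the operator diagonalization of Hu and Schennach (2008).

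Section 2 contains the assumptions, the estimators and the main results. Section 3 gives the proofs, and Section 4 discusses what remains open.

## 2. Assumptions and preliminaries

Throughout, $\|\cdot\|$ is the supremum norm, $\|\cdot\|_r$ is the $L^r$ norm, and $c$ is a generic positive constant. Each result uses only the assumptions that it names.

ASSUMPTIONS.

**A.I($d$).** If $w$ is bounded and $E[w(U)U^k\mid Y]=0$ a.s. for $k=0,\dots,d-1$, then $w=0$ a.e. The case $d=1$ is bounded completeness, and we then call $H$ *complete*.

**A.II.** $Y=\mu(U)+\varepsilon$, where $\mu$ is a bounded Borel function and $\varepsilon$ is independent of $U$ with density $p$.

**A.III.** On some interval $I\subseteq[0,1]$ the conditional densities exist, $u\mapsto g_u$ is not a.e. constant, and $g_u\le\frac43g_v$ for all $u,v\in I$.

**A.IV.** There are $c_0,\sigma>0$ with the following property. For every $0<\eta\le1$ and every 1-Lipschitz $w$ on $[0,1]$ with $w(0)=0$, some signed measure $\nu$ of total variation at most $c_0\eta^{-\sigma}$ satisfies $\|w-\int H(\cdot,y)\nu(dy)\|_2\le\eta$.

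**A.V.** For a compact interval $C\subset(0,1)$ and an open interval $C'\supset C$: (i) $g_u(y)$ is uniformly continuous on $C'\times\mathbb R$, and $M(u)$ is unique for $u\in C$; (ii) $g_u(y)$ has bounded continuous partial derivatives up to order three there, and $g_u''(M(u))<0$ on $C$.

Primes on densities denote derivatives in $y$. Every bivariate normal law with nonzero correlation is complete, because $X$ given $Y$ forms a normal location family. By Lemma 3.4, A.II with injective $\mu$ is complete for every $p$. The same lemma verifies A.IV for errors such as the Laplace when $\mu\in C^2$ has a nonvanishing derivative.

Given $N\ge3$ groups, let $\hat Q_N$ be the empirical d.f. of the $N$ concomitant vectors, and put $\lambda_N=(\log\log N/N)^{1/2}$. We need the following law of the iterated logarithm.

PROPOSITION 2.1 (Kiefer (1961)). *If $\hat Q_N$ is the empirical d.f. of $N$ i.i.d. vectors with continuous d.f. $Q$ on $\mathbb R^m$, then $\limsup_N\lambda_N^{-1}\|\hat Q_N-Q\|=2^{-1/2}$ a.s.*

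Fix a sequence $\mathcal D$ that is dense in $(\mathcal H,\|\cdot\|)$, and set

$$\mathcal D_N=\{H'\in\mathcal D:\|Q_m^{H'}-\hat Q_N\|<\lambda_N\},\qquad \delta_N=\lambda_N+\operatorname{diam}\mathcal D_N. \tag{2.1}$$

Let $H_N$ be the first member of $\mathcal D_N$. If $\mathcal D_N$ is empty, take the first member of $\mathcal D$ and $\delta_N=1$. Let $K$ be a symmetric $C^2$ probability density supported in $[-1,1]$, put $h_N=\delta_N^{1/5}$, and define

$$g_{Nu}(y)=h_N^{-2}\iint K\Big(\frac{u-t}{h_N}\Big)K\Big(\frac{y-v}{h_N}\Big)\,dH_N(t,v). \tag{2.2}$$

Let $M_N(u)$ be the smallest maximizer of $g_{Nu}$. Thus (2.2) is an RNN-type smoother in which $H_N$ replaces the empirical law of the overall ranks and the responses. Its bandwidth depends only on the data.

**Main results.**

THEOREM 2.1.

(i) *Under* A.I($d$), *$m(H)\le2d+2$. In particular, $m(H)\le4$ for every complete $H$.*

(ii) *Two complete laws with the same $Q_3$ are equal.*

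(iii) *Under* A.III, *$m(H)\ge4$.*

(iv) *If $H$ is complete and satisfies* A.III, *a different complete law has the same $Q_2$.*

(v) *There are complete laws $H,H^*$ and a law $\tilde H$ with $Q_3^{\tilde H}=Q_3^H$ and $Q_2^{H^*}=Q_2^H$, all three having jointly $C^\infty$ conditional densities and unique modes, such that $\tilde M$ and $M^*$ each differ from $M$ throughout some interval.*

THEOREM 2.2. *Assume* A.II.

(i) *If $\mu$ takes each value at most $d$ times, then $m(H)\le2d+2$.*

(ii) *If $\mu\in C^1[0,1]$, $\mu'$ has finitely many zeros, and $\mu$ takes distinct values at them, then $m(H)\le5$.*

(iii) *If $\mu$ is continuous and nonconstant and $\log p$ is Lipschitz on $\mathbb R$, then $m(H)\ge4$. If also $\mu(u)=\mu(1-u)$ for all $u$, then $m(H)\ge5$.*

(iv) *For every $p$ there is a $\mu\in C^\infty[0,1]$ with $m(H)=\infty$.*

Parts (i)–(iii) give exact values.

COROLLARY 2.1. *Assume* A.II *with logistic, Laplace or Student errors. Then $m(H)=4$ for every continuous strictly monotone $\mu$, and $m(H)=5$ for $\mu(u)=(u-\frac12)^2$.*

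THEOREM 2.3. *Let $m\ge m(H)$ be fixed. The following hold a.s. as $N\to\infty$.*

(i) *$\delta_N\to0$, and $\|H_N-H\|\le\delta_N$ for all large $N$.*

(ii) *Under* A.V(i),

$$R_N:=\sup_{u\in C}\|g_{Nu}-g_u\|+\sup_{u\in C}|M_N(u)-M(u)|\to0.$$

*If* A.V(ii) *also holds, then $R_N=O(\delta_N^{2/5})$.*

(iii) *If* A.IV *holds and $m\ge4$, then $\delta_N=O(\lambda_N^\kappa)$, where $\kappa=1/\{10(\sigma+1)^2\}$.*

*Remark* 2.1. If $m<m(H)$, another law produces identically distributed data, so no estimator of $H$ is consistent under both. Thus $H_N$ is consistent at every law that the data identify. Assumption A.IV itself implies $m(H)\le4$, by Lemma 3.5.

*Remark* 2.2. Suppose that each $X$-value can also be compared with a given $x$, as in Mehra *et al.* (2000). The proportion $\hat u_N$ of values below $x$ converges a.s. to $F(x)$. If $F(x)$ is interior to $C$, Theorem 2.3(ii) therefore makes $g_{N\hat u_N}$ and $M_N(\hat u_N)$ strongly consistent at $x$. Our lower bounds concern the within-group ranks alone.

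## 3. Proofs

For a bounded Borel function $\phi$, put $T\phi(u)=E[\phi(Y)\mid U=u]$. A *word* of length $k$ is a sequence $\boldsymbol\phi=\phi_1\cdots\phi_k$ of such functions. For an interval $I$ define

$$S^I_{\boldsymbol\phi}=\int_{u_1<\cdots<u_k,\ u_i\in I}\ \prod_{i=1}^kT\phi_i(u_i)\,du_1\cdots du_k,\qquad S_{\boldsymbol\phi}(t)=S^{[0,t]}_{\boldsymbol\phi}.$$

The empty word has $S=1$. For $\phi\equiv1$ we have $S_\phi(t)=t$, and for $\phi=1_{(-\infty,y]}$ we have $S_\phi(t)=H(t,y)$. Conditioning on the order statistics of a group of size $k$ gives

$$E\prod_{i=1}^k\phi_i(Y_{[i]})=k!\,S_{\boldsymbol\phi}(1). \tag{3.1}$$

A tilde marks the objects belonging to a second law $\tilde H$. Let $\mathcal E_d$ be the linear span of the pairs $(S_{\boldsymbol\phi},\tilde S_{\boldsymbol\phi})$ over words of length at most $d$, and let $W_d$ be the space of first components. Note that $\mathcal E_1$ contains $(1,1)$ and $(t,t)$.

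Parts (b) and (c) of the first lemma rest on the classical shuffle and concatenation identities (Ree (1958), Chen (1954)).

LEMMA 3.1. (a) *For $k\le m$, $\|Q_k-\tilde Q_k\|\le\|Q_m-\tilde Q_m\|\le2m\cdot m!\,\|H-\tilde H\|$.*

(b) *If $Q_m=\tilde Q_m$ and the words $\boldsymbol\phi_1,\dots,\boldsymbol\phi_r$ have total length at most $m-1$, then for bounded $\psi$*

$$\int_0^1S_{\boldsymbol\phi_1}\cdots S_{\boldsymbol\phi_r}\,T\psi\,dt=\int_0^1\tilde S_{\boldsymbol\phi_1}\cdots\tilde S_{\boldsymbol\phi_r}\,\tilde T\psi\,dt.$$

(c) *If the interval $I'$ begins where $I$ ends, then*

$$S^{I\cup I'}_{\phi_1\cdots\phi_k}=\sum_{i=0}^kS^I_{\phi_1\cdots\phi_i}S^{I'}_{\phi_{i+1}\cdots\phi_k}. \tag{3.2}$$

*Hence $Q_m$ is unaffected by a change of the conditional laws on $I$ that preserves $S^I_{\boldsymbol\phi}$ for all words of length at most $m$.*

PROOF. Deleting $m-k$ randomly chosen coordinates turns $Q_m$ into $Q_k$, which gives the first inequality in (a).

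For the second, let $\phi_i=1_{(-\infty,y_i]}$ and let $\boldsymbol\phi'$ be $\boldsymbol\phi$ without its last letter $\phi_k$. Then

$$(S_{\boldsymbol\phi}-\tilde S_{\boldsymbol\phi})(t)=\int_0^t(S_{\boldsymbol\phi'}-\tilde S_{\boldsymbol\phi'})T\phi_k\,du+\int_0^t\tilde S_{\boldsymbol\phi'}\,d(H-\tilde H)(\cdot,y_k).$$

The function $\tilde S_{\boldsymbol\phi'}$ is nondecreasing with values in $[0,1]$, so integration by parts bounds the last term by $2\|H-\tilde H\|$. Induction and (3.1) finish (a).

For (b), split the domain of integration according to the relative order of all the variables. The left side becomes a sum of terms $S_{\boldsymbol\phi}(1)$ of length at most $m$, and (3.1) and (a) apply. For (c), split according to the number of variables lying in $I$. □

The next lemma is the source of the upper bounds. It assumes nothing about the span of the second components, which is why arbitrary competitors can be handled.

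LEMMA 3.2. *Let $I$ be a bounded interval. Let $\mathcal E$ be a linear subspace of $L^2(I)\times L^2(I)$ that contains $(1,1)$ and whose first components are dense in $L^2(I)$. If*

$$\int_I\tilde a^2dt=\int_Ia^2dt\quad\text{and}\quad\int_It\,\tilde a^2dt=\int_It\,a^2dt\qquad\text{for all }(a,\tilde a)\in\mathcal E,$$

*then $\tilde a=a$ for all $(a,\tilde a)\in\mathcal E$.*

PROOF. By the first identity, $a\mapsto\tilde a$ is well defined and extends to a linear isometry $J$ of $L^2(I)$ into itself, with $J1=1$. Polarizing the second gives $\langle tJa,Jb\rangle=\langle ta,b\rangle$ for all $a,b\in L^2(I)$. If $Jt^k=t^k$, then

$$\langle t^{k+1},Jt^{k+1}\rangle=\langle tJt^k,Jt^{k+1}\rangle=\|t^{k+1}\|_2^2=\|Jt^{k+1}\|_2^2,$$

so $\|Jt^{k+1}-t^{k+1}\|_2=0$. Thus $J$ fixes all polynomials and is the identity. □

The lower bounds for triples and quadruples come from folding the conditional density.

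LEMMA 3.3. *Assume* A.III *and identify $I$ affinely with $[0,1]$. Let $\tau(u)$ equal $3u$, $2-3u$ and $3u-2$ on the successive thirds of $[0,1]$. Put*

$$q=6\int_0^1s(1-s)g_s\,ds,\qquad \tilde g_u=q+\tau'(u)\{g_{\tau(u)}-q\}, \tag{3.3}$$

*and leave the conditional laws outside $I$ unchanged. This defines $\tilde H\in\mathcal H$ with $\tilde H\ne H$ and $\tilde Q_3=Q_3$.*

PROOF. By Lemma 3.1(c) we may take $I=[0,1]$. The function $\tilde g_u$ is either $3g_{\tau(u)}-2q$ or $4q-3g_{\tau(u)}$. It integrates to one, and it is nonnegative because $\frac34q\le g_v\le\frac43q$ for every $v$.

Substitution on each third gives, for integrable $f$,

$$\begin{aligned}
\int_0^1 f(\tau)\,dt&=\int_0^1 f\,ds, &\quad \int_0^1 t f(\tau)\,dt&=\int_0^1\frac{4+s}{9}f(s)\,ds,\\
\int_0^1 f(\tau)\tau'\,dt&=\int_0^1 f\,ds, &\quad \int_0^1 t f(\tau)\tau'\,dt&=\int_0^1 s f(s)\,ds.
\end{aligned}\tag{3.4}$$

In particular $\int\|\tilde g_u-q\|_1du=3\int\|g_u-q\|_1du>0$, so $\tilde H\ne H$.

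By multilinearity, it suffices to compare words of length three whose letters are either the constant $1$ or satisfy $\int\phi q=0$. For a letter of the second kind, let $b$ be the primitive of $T\phi$ with $\int b=0$. The definition of $q$ gives $\int s(1-s)b'(s)ds=0$, and integration by parts then gives $\int s\,b(s)ds=0$. By (3.3), $b\circ\tau$ is a primitive of $\tilde T\phi$. It has the same endpoint values as $b$. For the letter $1$ we use the primitive $t$ under both laws.

If the three letters have primitives $x_1,x_2,x_3$, then

$$S_{\boldsymbol\phi}(1)=\int_0^1\{x_1-x_1(0)\}\{x_3(1)-x_3\}\,dx_2.$$

It remains to show that $\int x_1x_3\,dx_2$ is unchanged when every primitive of type $b$ is replaced by $b\circ\tau$, where $x_1$ and $x_3$ may now also be the constant $1$.

Suppose first that $x_2=t$. Integrands without a factor $t$ are covered by the first identity in (3.4), and integrands without a factor of type $b$ do not change. The remaining case is

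$$\int t\,b(\tau)\,dt=\frac19\int(4+s)b(s)\,ds=0=\int t\,b\,dt.$$

Suppose next that $x_2=b$. If $x_1x_3$ contains at most one factor $t$, the second row of (3.4) applies. Finally, $\int t^2db=b(1)-2\int tb\,dt$ reduces to the preceding case. Thus $\tilde Q_3=Q_3$. In particular $\tilde G=G$, so $\tilde H\in\mathcal H$. □

In the next lemma, $\hat f(\omega)=\int e^{i\omega y}f(y)dy$.

LEMMA 3.4. *Assume* A.II.

(a) *The $L^1$-closure of $\{T\phi\}$ contains $\psi\circ\mu$ for every bounded Borel $\psi$.*

(b) *If $\mu$ takes each value at most $d$ times, then* A.I($d$) *holds.*

(c) *If $\mu\in C^2[0,1]$, $\mu'$ never vanishes, $E|\varepsilon|<\infty$ and $|\hat p(\omega)|\ge c(1+|\omega|)^{-\gamma}$, then* A.IV *holds with $\sigma=2\gamma+1$.*

PROOF. Let $w$ be bounded with $E[w(U)\mid Y]=0$. Then $\hat p(\omega)\int w(u)e^{i\omega\mu(u)}du=0$ for all real $\omega$. The integral is entire in $\omega$, and $\hat p\ne0$ near the origin. So the integral vanishes identically, which means that $E[w(U)\mid\mu(U)]=0$. Part (a) follows from the Hahn–Banach theorem.

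For (b), apply this to $w(u)u^k$, $k<d$. The conditional law of $U$ given $\mu(U)$ is carried by at most $d$ points. Since a Vandermonde matrix is invertible, $w$ vanishes at each of its atoms. Hence $w(U)=0$ a.s.

For (c), take $w$ as in A.IV. Let $\psi_0=w'\circ\mu^{-1}$ on $\mu([0,1])$ and $\psi_0=0$ elsewhere. Choose an even real Schwartz function $L$ with $\int L=1$ and $\hat L$ supported in $[-1,1]$, and put $L_\eta=\eta^{-1}L(\cdot/\eta)$. Define $\phi$ by

$$\hat\phi(\omega)=\hat\psi_0(\omega)\hat L(\eta\omega)/\hat p(-\omega).$$

Then $\phi$ is real, vanishes at infinity, and satisfies $T\phi=(\psi_0*L_\eta)\circ\mu$. The norms $\|\hat\psi_0\|_2$, $\|\hat\psi_0'\|_2$ and $\|\hat p'\|$ are bounded independently of $w$. The Cauchy–Schwarz inequality and Plancherel's theorem therefore give

$$\|\phi'\|_1\le c\{\|\omega\hat\phi\|_2+\|(\omega\hat\phi)'\|_2\}\le c\eta^{-2\gamma-1}.$$

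With $\nu(dy)=-\phi'(y)dy$ we have $\int H(t,y)\nu(dy)=S_\phi(t)$. The functions $\rho_t=1_{\mu([0,t])}/|\mu'\circ\mu^{-1}|$ have uniformly bounded variation, so

$$|S_\phi(t)-w(t)|=\Big|\int\psi_0\,(\rho_t*L_\eta-\rho_t)\Big|\le\|\rho_t*L_\eta-\rho_t\|_1\le c\eta.$$

Rescaling $\eta$ by a constant proves (c). □

The last lemma makes identification from quadruples quantitative.

LEMMA 3.5. *Under* A.IV, *every $\tilde H\in\mathcal H$ satisfies $\|H-\tilde H\|\le c\|Q_4-\tilde Q_4\|^\kappa$, where $\kappa=1/\{10(\sigma+1)^2\}$ and $c$ depends only on $c_0$ and $\sigma$.*

PROOF. Let $\Delta\in(0,1]$ be any upper bound for $\|Q_4-\tilde Q_4\|$. Consider pairs

$$a=\alpha+\int H(\cdot,y)\nu(dy),\qquad\tilde a=\alpha+\int\tilde H(\cdot,y)\nu(dy),$$

where $\nu$ is a signed measure on $(-\infty,\infty]$. Write $[a]$ for $|\alpha|$ plus the total variation of $\nu$ in the chosen representation. Then $\|a\|,\|\tilde a\|\le[a]$, and we may take $[1]=[t]=1$.

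For $k\le3$, the integral $\int\prod_{i\le k}H(t,y_i)dt$ is a sum of $k!$ values of $Q_{k+1}/(k+1)!$. Lemma 3.1(a) and multilinearity give

$$\Big|\int a_1a_2a_3\,dt-\int\tilde a_1\tilde a_2\tilde a_3\,dt\Big|\le\Delta[a_1][a_2][a_3]. \tag{3.5}$$

Put $\eta=\Delta^{1/(2\sigma+2)}$. By A.IV there is a $z$ with $\|z-t^2\|_2\le2\eta$ and $[z]\le c\eta^{-\sigma}$. Expanding the square and using (3.5),

$$\|\tilde z-t^2\|_2^2\le4\eta^2+\Delta([z]^2+2[z])\le c\eta^2.$$

We claim that for every pair $(a,\tilde a)$,

$$\Big|\int t^k(\tilde a^2-a^2)\,dt\Big|\le c\eta[a]^2,\qquad k=0,1,2. \tag{3.6}$$

For $k=0,1$ this follows from (3.5). For $k=2$, replace $t^2a^2$ by $za^2$ and $t^2\tilde a^2$ by $\tilde z\tilde a^2$, at a cost of at most $c\eta[a]^2$, and apply (3.5) again.

Set $b=\eta^{1/(5\sigma+5)}=\Delta^\kappa$. We may assume $b\le1/20$, since otherwise $\|H-\tilde H\|\le20b$. Fix $u\in[0,1]$ and let $w(t)=(b-|t-u|)_+$, so that $b^3/3\le\|w\|_2^2\le2b^3/3$. Approximate $w-w(0)$ within $b^{5/2}$ by A.IV, add $w(0)$, and multiply by $b^{-3/2}$. The resulting $a$ satisfies

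$$\tfrac12\le\|a\|_2\le1,\qquad\|(t-u)a\|_2\le2b,\qquad\eta[a]^2\le c\eta b^{-3-5\sigma}=cb^2.$$

By (3.6), $\|(t-u)\tilde a\|_2\le cb$ and $|\|\tilde a\|_2^2-\|a\|_2^2|\le cb^2$. Both $H(\cdot,y)$ and $\tilde H(\cdot,y)$ are 1-Lipschitz, so the Cauchy–Schwarz inequality gives

$$\int a^2H(t,y)\,dt=\|a\|_2^2H(u,y)+O(b),\qquad\int\tilde a^2\tilde H(t,y)\,dt=\|a\|_2^2\tilde H(u,y)+O(b).$$

By (3.5) the left sides differ by at most $\Delta[a]^2\le cb^2$. Hence $|H(u,y)-\tilde H(u,y)|\le cb$, uniformly in $u$ and $y$. □

PROOF OF THEOREM 2.1. *Part* (i). For $k<d$, the space $W_d$ contains $t\mapsto\int_0^tu^kT\phi(u)du$, which is $k!$ times the iterated integral of $k$ ones followed by $\phi$. Let $f\in L^2$ be orthogonal to $W_d$ and put $w(u)=\int_u^1f$. Fubini's theorem gives $E[w(U)U^k\phi(Y)]=0$ for all bounded $\phi$ and all $k<d$. By A.I($d$), $w=0$ and hence $f=0$. So $W_d$ is dense in $L^2$.

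If $Q_{2d+2}=\tilde Q_{2d+2}$, Lemma 3.1(b) with $\psi=1$ shows that $\mathcal E_d$ satisfies both identities in Lemma 3.2. Therefore $\tilde S_\phi=S_\phi$ for all $\phi$, that is, $\tilde H=H$.

*Part* (ii). Lemma 3.1(b) with $m=3$ gives

$$\int\tilde a\tilde b\,\tilde T\phi\,dt=\int ab\,T\phi\,dt,\qquad(a,\tilde a),(b,\tilde b)\in\mathcal E_1. \tag{3.7}$$

Taking $\phi=1$ shows that $a\mapsto\tilde a$ extends to an isometry $J$ of $L^2$, with $J1=1$ and $Jt=t$. It is onto because $\tilde H$ is complete too. Thus (3.7) says that $J(a\,T\phi)=(Ja)\,\tilde T\phi$ for all $a\in L^2$.

It follows that the bounded operator $Ba=J^{-1}(tJa)$ commutes with multiplication by each $T\phi$. Since $B1=t$, we get $Ba=ta$ whenever $a$ is a polynomial in $T\phi$, and hence whenever $a$ is a continuous function of $T\phi$.

By completeness and the Hahn–Banach theorem, the $T\phi$ are dense in $L^1$. Their truncations are therefore dense in $L^2$. So $Ba=ta$ for all $a$, which means $J(ta)=tJa$. Hence $J$ fixes all polynomials, and $\tilde H=H$.

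*Part* (iii) follows from Lemma 3.3.

*Part* (iv). We use a symplectic transvection; compare Proposition 5.1 of Pfeffer *et al.* (2019). Let $w\ne0$ be a $C^\infty$ function with compact support in the interior of $I$ and $\int w=0$. For $u\in I$ put

$$\zeta=\int w(v)g_v\,dv,\qquad g_u^*=g_u+\theta w'(u)\zeta, \tag{3.8}$$

and leave the other conditional laws unchanged. We have $\int\zeta=0$ and $|\zeta|\le\frac43\|w\|_1g_u$, so these are densities for small $\theta>0$. Completeness gives $\zeta\ne0$, so $H^*\ne H$.

Now $T^*\phi=T\phi+\theta\langle w,T\phi\rangle w'$. With $r_i=\langle w,T\phi_i\rangle$,

$$S^*_{\phi_1\phi_2}(1)-S_{\phi_1\phi_2}(1)=\theta r_1r_2-\theta r_2r_1+\theta^2r_1r_2\int ww'=0.$$

Thus $Q_2^*=Q_2$.

If a bounded $f$ annihilates all $T^*\phi$, then $f+\theta\langle f,w'\rangle w$ annihilates all $T\phi$ and so is zero. Taking its inner product with $w'$ gives $\langle f,w'\rangle=0$, whence $f=0$. Thus $H^*$ is complete.

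*Part* (v). Let $p$ be the logistic density, $p_u(y)=p(y-\beta(u-\frac12))$ with $\beta>0$ small, and $\chi(u)=\exp\{-1/(u(1-u))\}$. Put

$$q=\frac{\int s(1-s)\chi(s)p_s\,ds}{\int s(1-s)\chi(s)\,ds},\qquad g_u=q+\chi(u)(p_u-q).$$

Each $g_u$ is a mixture of the $p_s$, and $|(\log p)'|\le1$. So A.III holds on $[0,1]$ when $e^\beta\le\frac43$. Also, $q$ agrees with its definition in (3.3).

If $f$ is bounded and $\int f(u)g_u\,du=0$, integration in $y$ gives $\int f=0$. Then $\int\chi(u)\{f(u)-\alpha u(1-u)\}p_u\,du=0$ for a constant $\alpha$. Lemma 3.4(b) gives $f=\alpha u(1-u)$, and $\int f=0$ forces $\alpha=0$. So $H$ is complete.

The folded density is

$$\tilde g_u=q+\tau'(u)\chi(\tau(u))(p_{\tau(u)}-q).$$

It is jointly $C^\infty$, because all derivatives of $\chi$ vanish at $0$ and $1$. Define $g^*$ by (3.8), with $w$ odd about $\frac12$, $(u-\frac12)w(u)\ge0$ and $w'(\frac12)>0$.

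As $\beta,\theta\to0$, all three families converge to $p$ together with two $y$-derivatives, uniformly in $u$ and $y$. For small $\beta$ and $\theta$, each density therefore has a unique mode, lying in a fixed neighborhood of $0$ on which it is strictly concave. The sign of the mode is the sign of the derivative at $0$.

Since $q$ is even, $g_u'(0)$ has the sign of $u-\frac12$, and $\tilde g_u'(0)$ has the sign of $\tau'(u)(\tau(u)-\frac12)$ inside each third. Hence $M(u)<0<\tilde M(u)$ for $\frac16<u<\frac13$. Moreover $\zeta'(0)>0$, so $(g^*_{1/2})'(0)>0$. By continuity, $M(u)<0<M^*(u)$ on an interval immediately to the left of $\frac12$. □

PROOF OF THEOREM 2.2. *Part* (i) follows from Lemma 3.4(b) and Theorem 2.1(i).

*Part* (ii). Suppose $Q_5=\tilde Q_5$. By Lemma 3.1(b),

$$\int\tilde a_1\tilde a_2\tilde a_3\tilde a_4\,dt=\int a_1a_2a_3a_4\,dt,\qquad(a_i,\tilde a_i)\in\mathcal E_1. \tag{3.9}$$

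So $a\mapsto\tilde a$ is an $L^4$-isometry. It extends to the $L^4$-closure $W$ of $W_1$, where (3.9) persists by Hölder's inequality. By Lemma 3.4(a), $W$ contains $t\mapsto\int_0^t\psi(\mu(u))du$ for every bounded Borel $\psi$.

Let $v$ be an interior critical point and put $B_\delta=\{u:|\mu(u)-\mu(v)|<\delta\}$. Since $\mu'(v)=0$, its Lebesgue measure satisfies $|B_\delta|/\delta\to\infty$ as $\delta\to0$. The other solutions of $\mu(u)=\mu(v)$ are finite in number and are not critical points. Hence the part of $B_\delta$ outside any fixed neighborhood of $v$ has measure $O(\delta)$. It follows that $|B_\delta\cap[0,t]|/|B_\delta|$ converges boundedly and a.e. to $e=1_{(v,1]}$. Thus $e\in W$.

By (3.9), $\int\tilde e^2(1-\tilde e)^2=0$, so $\tilde e$ is an indicator function. Again by (3.9), $\int(t-v)(e-\tilde e)dt=0$. This integrand is nonnegative, so $\tilde e=e$.

The interior critical points cut $[0,1]$ into finitely many intervals. For each such interval $I$, we have shown that $1_I$ belongs to $W$ and is fixed by the isometry. Applying (3.9) to $1_I,t^k,a,a$ gives

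$$\int_It^k\tilde a^2dt=\int_It^ka^2dt,\qquad k=0,1,\quad a\in W.$$

On $I$ the function $\mu$ is strictly monotone, so $\psi\circ\mu$ is an arbitrary bounded Borel function there. The restrictions of $W$ to $I$ thus include all Lipschitz functions. Lemma 3.2 gives $\tilde S_\phi=S_\phi$ on every $I$, and so $\tilde H=H$.

*Part* (iii). Assumption A.III holds on any sufficiently short interval $I$ on which $\mu$ is not constant. Hence $m(H)\ge4$.

In the symmetric case, choose $I\subseteq[0,\frac12]$ and apply Lemma 3.3 on both $I$ and its mirror image. Since $\tau(1-u)=1-\tau(u)$, the resulting law $\tilde H\ne H$ has $\tilde g_u=\tilde g_{1-u}$ a.e., as well as $\tilde Q_3=Q_3$. It suffices to show that $Q_3$ determines $Q_4$ for laws with this symmetry.

For distinct $u_1,\dots,u_4$,

$$\sum_{k=0}^4(-1)^k\,1\{u_1>\cdots>u_k\}\,1\{u_{k+1}<\cdots<u_4\}=0.$$

Indeed, all terms vanish unless the sequence decreases to its minimum $u_i$ and then increases. In that case exactly the terms $k=i-1$ and $k=i$ are nonzero. Multiplying by $\prod T\phi_i(u_i)$ and integrating,

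$$\sum_{k=0}^4(-1)^kS_{\phi_k\cdots\phi_1}(1)\,S_{\phi_{k+1}\cdots\phi_4}(1)=0.$$

Under the symmetry, the terms $k=0$ and $k=4$ both equal $S_{\phi_1\cdots\phi_4}(1)$. The other terms depend only on $Q_3$, as required.

*Part* (iv). We use the Thue–Morse construction familiar from the reconstruction of sequences (Manvel *et al.* (1991)). On $[0,1]$, let $A_0=0$ and let $B_0\ne0$ be a $C^\infty$ function with compact support in $(0,1)$. On $[0,2^{k+1}]$, let $A_{k+1}$ be $A_k$ followed by $B_k$, and let $B_{k+1}$ be $B_k$ followed by $A_k$. Then $A_k\ne B_k$.

For any $\theta$, the families $p(y-\theta A_k(u))$ and $p(y-\theta B_k(u))$ have the same iterated integrals over $[0,2^k]$ up to length $k$. This is trivial for $k=0$. For the inductive step, apply (3.2) to a word of length at most $k+1$. The two extreme terms have the same sum in either order of concatenation, and the other terms involve only words of length at most $k$.

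On $[2^{-k},2^{1-k}]$, $k\ge1$, let $\mu$ be a rescaled copy of $\theta_kA_k$, and put $\mu(0)=0$. Choose $\theta_k>0$ decreasing so fast that $\mu\in C^\infty[0,1]$. Replacing the $k$-th piece by the corresponding copy of $\theta_kB_k$ changes $H$. By Lemma 3.1(c) it does not change $Q_k$. Hence $m(H)>k$ for every $k$. □

PROOF OF THEOREM 2.3. Put

$$\Omega(\Delta)=\sup\{\|H'-H\|:H'\in\mathcal H,\ \|Q_m^{H'}-Q_m^H\|\le\Delta\}.$$

We first show that $\Omega(\Delta)\to0$ as $\Delta\to0$. Let $\|Q_m^{H_k}-Q_m^H\|\to0$. By Lemma 3.1(a), the second marginals $G_k$ converge uniformly to $G$. Write $H_k(t,y)=\Gamma_k(t,G_k(y))$ with copulas $\Gamma_k$. Copulas are 1-Lipschitz in each variable, so every subsequence of $H_k$ has a further subsequence converging uniformly to some $H'\in\mathcal H$. Lemma 3.1(a) gives $Q_m^{H'}=Q_m^H$, and $m\ge m(H)$ gives $H'=H$. This proves the claim.

By Proposition 2.1, a.s. $\|\hat Q_N-Q_m^H\|<\lambda_N$ for all large $N$. For such $N$, Lemma 3.1(a) and the density of $\mathcal D$ place $H$ in the closure of $\mathcal D_N$. Therefore

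$$\|H_N-H\|\le\delta_N\le\lambda_N+2\Omega(2\lambda_N).$$

This proves (i). Together with Lemmas 3.1(a) and 3.5, it also proves (iii).

For (ii), let $\bar g_{Nu}$ be (2.2) with $H$ in place of $H_N$. Integration by parts in both variables gives, for large $N$,

$$\sup_{u\in C}\|g_{Nu}^{(j)}-\bar g_{Nu}^{(j)}\|\le c\,\delta_Nh_N^{-2-j}\le c\,\delta_N^{2/5},\qquad j=0,1. \tag{3.10}$$

Under A.V(i), $\sup_{u\in C}\|\bar g_{Nu}-g_u\|\to0$, which proves the convergence of the densities.

If $u_N\to u\in C$ along a subsequence, both $g_{Nu_N}$ and $g_{u_N}$ converge uniformly to $g_u$. This limit is a uniformly continuous density, so it vanishes at infinity, and it has a unique maximizer. Hence $M_N(u_N)$ and $M(u_N)$ both tend to $M(u)$. Since $C$ is compact, $M$ is continuous and $M_N\to M$ uniformly on $C$.

Under A.V(ii), Taylor's formula and the symmetry of $K$ give $\sup_{u\in C}\|\bar g_{Nu}^{(j)}-g_u^{(j)}\|\le ch_N^2=c\delta_N^{2/5}$ for $j=0,1$. With (3.10), this gives the rate for the densities. Since $g_{Nu}'(M_N(u))=0$, it also gives

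$$\sup_{u\in C}|g_u'(M_N(u))|=O(\delta_N^{2/5}).$$

Finally, $g_u'(M(u))=0$, and $g_u''$ is bounded away from zero near the compact graph of $M$. The mean value theorem gives the rate for the modes. □

## 4. Concluding remarks

For complete laws, ranking a large sample as a whole is unnecessary for consistency. In fact, the proof of Theorem 2.1(i) with $d=1$ uses only words with at most two nonconstant letters. The bivariate marginals of $Q_4^H$ therefore already determine $H$. For identification it is enough to rank four units and measure a randomly chosen pair of them.

The cost in precision remains to be determined. With a fully ranked sample of size $n$ and both bandwidths of order $n^{-1/8}$, the uniform a.s. rate stated by Mehra *et al.* (2000) for the mode is $n^{-1/4}(\log n)^{1/2}$. The exponent in Theorem 2.3 is much smaller, and we have no matching lower bound. The search in (2.1) is also a theoretical construction rather than an efficient algorithm.

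Two exact values are left open. For the bivariate normal law with nonzero correlation, four units suffice, but A.III fails and we do not know whether three do. For a non-monotone, asymmetric curve as in Theorem 2.2(ii), with $\log p$ Lipschitz, our results give $m(H)\in\{4,5\}$ without deciding between the two.
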